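# The Limits of Credibility by Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Oh, Wang and Wiens call a linear model *credible* if it predicts well and, within each relevant group of correlated features, is dense on the features named by an expert and sparse on the rest. Their EYE penalty weights perfectly correlated known features equally, and they leave open whether it is optimal. We determine how far a penalty can go in least squares regression. We use their symmetric KL score, taken on the worst group and with correct signs required.

Suppose there are $k$ known features and $s$ relevant groups, whose weights are of order $w$ noise units and well above the noise. Correlations are at least $\rho$ within groups and at most $\mu$ in magnitude across groups, where $\sqrt{2(1-\rho)/s}\le\mu=o(1/s)$. If $\log k\ll s$, $sw=k^{o(1)}$ and $\sqrt{2(1-\rho)s}\,\log k\to\Lambda$, then the best worst-case score of an accurate penalized fit tends to
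$$\frac{\Lambda}{2}\tanh\frac{\Lambda}{4}.$$
The lower bound holds for every penalty that treats the known features symmetrically, convex or not, even one chosen after seeing the data and the truth. A clipped entropy penalty attains it. Regularization can therefore tolerate $1-\rho$ of order $1/(s\log^2k)$, whereas EYE can fail at order $1/(sk^2)$. For each fixed $\rho<1$, we also construct exactly uncorrelated groups on which a bounded score costs every symmetric penalty a factor $k^{\Omega(1)}$ in squared error relative to the LASSO.

**Keywords:** Model Interpretability, Regularization, Lower Bounds

## 1 Introduction

When several features carry nearly the same information, the data say little about how to divide weight among them. Wang et al. [1] proposed letting an expert decide. A credible model uses all the features of such a group that the expert regards as important, avoids the others, and loses no accuracy by doing so. They pursue this goal through a penalty alone, without preprocessing the features.

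Their guarantee is exact for identical features. For imperfect correlation, they bound the *difference* between two coefficients. Their measure of credibility, however, depends on the *ratio* of coefficients within a group. The distinction matters because a large group divides its weight into small pieces. One penalty must then keep ratios near one on every scale from $w/k$ to $w$. We show that this sets a limit for all penalties, and we compute the limit.

Our contributions are:

- **A lower bound.** In the regime of the abstract, there is an instance on which, with high probability, no symmetric penalty gives an accurate fit with score below $\frac\Lambda2\tanh\frac\Lambda4-o(1)$. The expert is entirely right on the relevant groups of this instance. Data-independent asymmetric penalties obey the same bound in the worst case over column order and noise.
- **A matching penalty.** In the same regime, a clipped entropy penalty attains this score with vanishing relative error. EYE can fail once $1-\rho\ge128/((s-1)k^2)$.
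- **A polynomial separation at fixed correlation.** For every fixed $\rho<1$, there is an instance with orthogonal groups on which no symmetric penalty achieves both a bounded score and the accuracy of the LASSO.

Section 2 discusses earlier work. Section 3 gives the setting and the new penalty, and Section 4 gives the lower bounds. Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Related Work

The grouping inequality of [1] follows that of the elastic net [2], and Ahsen et al. [3] prove one for a related norm. These inequalities are additive. OSCAR and OWL [4, 5] tie two magnitudes exactly when $\sqrt{2(1-\rho)}\|y\|$ is below the smallest gap between consecutive penalty weights. Figueiredo and Nowak [5] also show that exact duplicates cost OWL nothing in sample size. All of these are sufficient conditions for particular penalties.

Lower bounds for families of penalties are known for coordinate-separable penalties [6], seminorms [7], and convex penalties under random designs [8, 9]. They concern error alone, and impose no requirement on how weight is shared. Caraker et al. [10] show that feature rankings under collinearity cannot be faithful, stable and complete at once. Their result allows ties, whereas we ask whether a penalty can produce approximate ties. We know of no earlier lower bound on the credibility score that covers all symmetric penalties.

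Several of our ingredients are borrowed. A symmetric convex penalty orders coefficients and subgradients in the same way, a fact used systematically by Celentano [11]. We use an elementary version without convexity, close in spirit to the exchange arguments of [2, 5]. Entropy penalties for sparse recovery were studied by Koltchinskii [12], and concave penalties are a standard way to enforce sparsity [13]. Methods that cluster the features first [14], or build the design into the penalty [15], lie outside our lower bounds.

## 3 Proposed Approach

### 3.1 Definition and Notation

We observe $y=X\theta+e$, where $X$ is $n\times d$ with unit-norm columns $x_i$ and $e\sim N(0,I_n)$. The expert names a set $\mathcal K$ of $k$ *known* features, and the others are *unknown*. A penalty $J$, with its tuning parameters absorbed, gives
$$\hat\theta\in\arg\min_{\vartheta}\ \tfrac12\|y-X\vartheta\|^2+J(\vartheta).$$
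For a set $C$ of features, write $w_C=\sum_{i\in C}\theta_i$ and $\hat w_C=\sum_{i\in C}\hat\theta_i$.

**Definition (instance).** A pair $(X,\theta)$ is an instance with parameters $(\rho,\mu,s,w)$ if the features can be partitioned into groups as follows.

1. $x_i^\top x_j\ge\rho$ within a group, and $|x_i^\top x_j|\le\mu$ across groups.
2. Between $1$ and $s$ groups are *relevant*. On a relevant group $C$, the nonzero entries of $\theta$ share a sign $\sigma_C$, and $w\le|w_C|\le2w$. On the other groups $\theta$ vanishes.

The expert may name irrelevant features or miss relevant groups. The penalty is not given the partition.

**Definition (score).** Let $C$ be a relevant group with $m\ge1$ known features. If $\hat\theta$ vanishes on $C\setminus\mathcal K$ and $\sigma_C\hat\theta_i>0$ on $C\cap\mathcal K$, put
$$f_i=\frac{m\hat\theta_i}{\hat w_C},\qquad S_C=\frac1{2m}\sum_{i\in C\cap\mathcal K}(f_i-1)\log f_i .$$
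Otherwise put $S_C=\infty$. For a relevant group with no known feature, put $S_C=0$ if exactly one of its coefficients is nonzero, and $S_C=\infty$ otherwise. The *score* is $S(\hat\theta)=\max_C S_C$.

The quantity $S_C$ is the symmetric KL measure of [1, §4.1], with one addition: we require the correct sign on known features. Without this requirement, near-copies could receive large weights of equal magnitude that cancel. Lower scores are better. The measure is summed over groups in [1], and a lower bound on the maximum also bounds the sum.

We call $\hat\theta$ *accurate* if $\|X(\hat\theta-\theta)\|^2\le\frac13\|X\theta\|^2$. This is a weak demand, since the zero model meets it with $1$ in place of $\frac13$.

Put $\epsilon=\sqrt{2(1-\rho)}$, which bounds the distance between two columns of a group, and put
$$\Psi(\ell)=\tfrac{\ell}{2}\tanh\tfrac{\ell}{4}.$$
Our sharp results concern $k\to\infty$, with the other parameters depending on $k$ so that
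$$\epsilon\sqrt s\,\log k\to\Lambda\in[0,\infty),\qquad \epsilon/\sqrt s\le\mu=o(1/s),\qquad \sqrt{\log d}=o(w).\tag{R}$$
The condition $\mu=o(1/s)$ is the usual mutual incoherence, imposed only across groups.

By a union bound, with probability at least $1-d^{-2}$ the noise satisfies
$$|x_i^\top e|\le3\sqrt{\log d}\ \text{ for all }i,\qquad |(x_i-x_j)^\top e|\le3\epsilon\sqrt{\log d}\ \text{ for all }i,j\text{ in one group}.\tag{N}$$

### 3.2 The Limitation of EYE

The EYE penalty is
$$\lambda\Big(\|\vartheta_{\mathcal K^c}\|_1+\sqrt{\|\vartheta_{\mathcal K^c}\|_1^2+\|\vartheta_{\mathcal K}\|_2^2}\Big).$$
It makes each known coefficient proportional to the correlation of its feature with the residual. A disturbance that is negligible for a small group can then exceed the coefficients of a large one.

**Proposition 3.1.** *Let $2\le s\le k/2$, $0<\rho\le1-128/((s-1)k^2)$ and $\mu\ge\epsilon/\sqrt s$. There is an instance with $S(\theta)=0$ on which the following holds for every $y$ and every $\lambda>0$. Each EYE solution either has infinite score or has $\hat w_C/w_C\notin[\frac12,2]$ for some relevant group.*

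### 3.3 The Clipped Entropy Penalty

To control ratios, the slope of the penalty should grow by a fixed amount whenever a coefficient doubles. To control bias, the slope should stay bounded. We therefore let it grow logarithmically over the range of coefficients that can occur.

Let $\nu=\sqrt{\log d}+\mu sw$, which is $o(w)$ under (R). Choose any $\lambda$ with $\nu=o(\lambda)$ and $\lambda=o(w)$, and set
$$\alpha=(\nu/\lambda)^{1/3},\qquad a=\frac{w}{k\log k},\qquad L=\log(k\log^2k).$$
Define
$$J(\vartheta)=\sum_{i\in\mathcal K}\phi(|\vartheta_i|)+\sum_{i\notin\mathcal K}\psi(|\vartheta_i|),$$
where $\phi(0)=\psi(0)=0$ and
$$\phi'(t)=\lambda\Big(\alpha+\min\Big\{1,\frac{\log_+(t/a)}{L}\Big\}\Big),\qquad \psi'(t)=\lambda\big(1+2\alpha+\alpha e^{-t/w}\big).$$
On $[a,ae^L]$, the function $\phi$ equals $(\lambda/L)\,t\log t$ plus an affine term. Unknown features pay a slightly steeper and slightly concave penalty. The objective is continuous and coercive, so a minimizer exists.

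### 3.4 Properties of the Penalty

**Theorem 3.2.** *Assume (R). For large $k$, on every instance and for every noise vector satisfying (N), every local minimizer has the following properties.*

1. *It vanishes on all irrelevant groups, and $\hat w_C=(1+o(1))w_C$ on all relevant groups.*
2. *$\|X(\hat\theta-\theta)\|^2\le(1+o(1))s\lambda^2$, and $\|X(\hat\theta-\theta)\|^2=o(\|X\theta\|^2)$.*
3. *For known features $i,j$ in one relevant group, $|\log(\hat\theta_i/\hat\theta_j)|\le\Lambda+o(1)$.*
4. *$S(\hat\theta)\le\Psi(\Lambda)+o(1)$.*

*The $o(1)$ terms are uniform. Deleting the term $\alpha e^{-t/w}$ makes $J$ convex and preserves all four properties, with the score restricted to groups that contain a known feature.*

When $\mu sw=O(\sqrt{\log d})$, the error in (2) is within an arbitrarily slowly growing factor of the usual sparse rate $s\log d$.

## 4 Lower Bounds

### 4.1 The Penalties Covered

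Call $J$ *symmetric* if permuting the known coefficients leaves it unchanged. This includes EYE, the LASSO, the elastic net, OWL, the weighted penalties tested in [1], and the penalty above.

Call a vector *swap-stable* if exchanging two of its known coefficients never lowers the squared loss. Every minimizer with a finite objective under a symmetric penalty is swap-stable. Our bounds hold simultaneously for all swap-stable vectors. They therefore need no convexity, separability or continuity, and the symmetric penalty may be chosen with full knowledge of $X$, $y$ and $\theta$.

### 4.2 The Optimal Score

**Theorem 4.1.** *Assume (R) with $\Lambda>0$. Suppose that $\log k=o(s)$, and that $sw\le k^{\beta+o(1)}$ for a constant $0\le\beta<1/3$. Fix $\delta<\Psi((1-2\beta)\Lambda)$. For large $k$, there is an instance with $S(\theta)=0$ on which, with probability $1-o(1)$, no accurate swap-stable vector has score at most $\delta$.*

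On this instance the LASSO has relative squared error $O(\sqrt{\log d}/w)$, which can be polynomially small in $k$. Any fit from a symmetric penalty with score at most $\delta$ has relative squared error above $\frac13$.

The instance contains a ladder of groups with geometrically increasing sizes. The two parts of each group differ in their correlation with the residual, by some amount $\Delta$. Swap-stability makes these differences add up along the ladder, so the smallest groups carry a bias $B$ of order $\Delta\log k$. The design feeds this bias back, making $\Delta\approx\epsilon\sqrt sB$. If the score is too small, the gain around this loop exceeds one, and no finite $B$ is possible.

For $\beta=0$, the two theorems meet.

**Corollary 4.2.** *Assume (R) with $\Lambda>0$, $\log k=o(s)$ and $sw=k^{o(1)}$. Consider all penalties, symmetric or not, that depend on $\mathcal K$ and the parameters but not on the data. Say that such a penalty achieves $\delta$ if it has an accurate minimizer with score at most $\delta$ on every instance and for every noise vector satisfying (N). For large $k$, each fixed $\delta>\Psi(\Lambda)$ is achieved by some penalty, and each fixed $\delta<\Psi(\Lambda)$ is achieved by none.*

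For small $\Lambda$, the optimal score is approximately $\Lambda^2/8$, that is, $\frac14(1-\rho)s\log^2k$.

### 4.3 Uncorrelated Groups at a Fixed Correlation

Theorem 4.1 uses small correlations across groups. At a fixed $\rho$, such as $0.95$, none are needed.

**Theorem 4.3.** *Fix $\rho\in(0,1)$ and $\delta\in(0,\infty)$. There is $c>0$ such that, for large $k$, some instance with $d=k$, $\mu=0$, $s=O(\log k)$, $w=k^c$ and $S(\theta)=0$ has the following properties with probability $1-o(1)$.*

1. *Every swap-stable vector with score at most $\delta$ has $\|X(\hat\theta-\theta)\|^2>w^2/16$.*
2. *The LASSO with parameter $3\sqrt{\log k}$ has $\|X(\hat\theta-\theta)\|^2=O(w\log^{3/2}k)$.*

On this instance, no symmetric penalty meets both the structure constraint and the performance constraint of [1], however it is tuned.

## 5 Discussion & Conclusion

In the worst case, EYE is far from the most credible penalty. The factor $k$ in its failure threshold can be replaced by $\log k$, and in the regime of Corollary 4.2 no penalty improves even the constant.

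The remaining obstruction belongs to regularization itself. On both of our hard instances, least squares over vectors that are constant on each group has score zero with high probability, and expected squared error at most $s+1$. The groups can be read off from the correlations. Preprocessing is thus strictly more powerful here than any symmetric penalty.

Our results have limits. They concern squared loss and worst-case designs, and they do not contradict the experiments of [1]. The lower bounds apply to swap-stable vectors, which an optimizer stopped early need not return. The constant is sharp only when $\log k\ll s$ and $sw=k^{o(1)}$, and only for the worst group. Finally, the new penalty needs the scale $w$, and we do not claim that it matches the error of the LASSO when $\mu sw\gg\sqrt{\log d}$.

## Appendix

Throughout, write
$$h=X(\theta-\hat\theta),\qquad \hat e=y-X\hat\theta=h+e,\qquad z_i=x_i^\top\hat e .$$
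Except in A.2, $k$ is taken sufficiently large. In each construction, the features left over form one irrelevant group. Their columns all equal a unit vector orthogonal to everything else.

### A.1 Preliminaries

For every $\hat\theta$,
$$\|h\|^2=\sum_i(\theta_i-\hat\theta_i)(z_i-x_i^\top e).\tag{1}$$
For the LASSO with $\lambda=3\sqrt{\log d}$, we have $|z_i|\le\lambda$ and $z_i\hat\theta_i=\lambda|\hat\theta_i|$. Under (N), identity (1) then gives the standard bound
$$\|h\|^2\le6\sqrt{\log d}\,\|\theta\|_1.\tag{2}$$

Under (R), $\epsilon\sqrt s\to0$, so $1-\rho\le\epsilon^2\le\epsilon/\sqrt s\le\mu$. Each entry of $X^\top X$ is therefore within $\mu$ of $1$ inside a group, and within $\mu$ of $0$ otherwise. For every $\hat\theta$ and every $i\in C$, it follows that
$$|x_i^\top h-(w_C-\hat w_C)|\le\mu\|\theta-\hat\theta\|_1,\qquad \Big|\|X\hat\theta\|^2-\sum_C\hat w_C^2\Big|\le\mu\|\hat\theta\|_1^2.\tag{3}$$

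**Lemma A.1.** *Let $\hat\theta$ be swap-stable, let $i,j\in\mathcal K$, and let $\sigma=\pm1$. If $\sigma\hat\theta_i>\sigma\hat\theta_j$, then $\sigma z_i\ge\sigma z_j-2|\hat\theta_i-\hat\theta_j|$.*

*Proof.* Put $D=\hat\theta_i-\hat\theta_j$. The exchange changes the loss by $D(z_i-z_j)+\frac12D^2\|x_i-x_j\|^2$, which must be nonnegative. Divide by $|D|$ and use $\|x_i-x_j\|\le2$. ∎

**Lemma A.2.** *Let $f_1,\dots,f_m>0$ have mean $1$, and put $S=\frac1{2m}\sum_i(f_i-1)\log f_i$. Let $\ell>0$.*

*(a) If $\max f/\min f\le e^\ell$, then $S\le\Psi(\ell)$.*

*(b) Suppose $S\le\Psi(\ell)$, and let $P$ contain a fraction $q=1/(1+e^{\ell/2})$ of the indices. Then $f$ has mean at most $e^{\ell/2}$ on $P$, and mean at least $e^{-\ell/2}$ off $P$.*

*(c) For $A\ge2$, we have $\frac1m\sum_{f_i>A}f_i\le4S/\log A$.*

*Proof.* For a set $P$ of indices, write $q=|P|/m$ and $p=\frac1m\sum_{i\in P}f_i$.

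(a) We may assume that $f$ is not constant. Take $P=\{i:f_i>1\}$. Then $2S\le(p-q)\ell$ and $\frac{p(1-q)}{q(1-p)}\le e^\ell$. Two probabilities whose log-odds differ by at most $\ell$ differ by at most $\tanh(\ell/4)$, with the extreme case at log-odds $\pm\ell/2$. This gives (a).

(b) The log-sum inequality, applied to both KL divergences, gives
$$2S\ge(p-q)\log\frac{p(1-q)}{q(1-p)}.$$
The right side increases in $p$ for $p\ge q$, and equals $2\Psi(\ell)$ at $p=1-q$. Hence $p\le1-q$. The two means are $p/q$ and $(1-p)/(1-q)$, and (b) follows.

(c) Every term of $S$ is nonnegative, and $(f-1)\log f\ge\frac12f\log A$ for $f>A$. ∎

### A.2 Proof of Proposition 3.1

Take orthonormal vectors $u_0,\dots,u_{s-1}$. Put $v=(s-1)^{-1/2}\sum_{t\ge1}u_t$ and $c_\epsilon=\sqrt{1-\epsilon^2/4}$. Let $u_1,\dots,u_{s-1}$ be known features, each forming its own group. The other $m>k/2$ known features form one group. Of these, $\lceil m/2\rceil$ equal $x^+=c_\epsilon u_0+\frac\epsilon2v$, and the rest equal $x^-=c_\epsilon u_0-\frac\epsilon2v$.

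Give each of these $s$ groups total weight $w$, spread evenly. We have $(x^+)^\top x^-=\rho$, and correlations across groups are at most $\epsilon/(2\sqrt{s-1})\le\mu$. So this is an instance.

Suppose that an EYE solution has finite score and has all $s$ totals in $[w/2,2w]$. Stationarity gives $\hat\theta_i=\kappa z_i$ for all $i\in\mathcal K$, with one constant $\kappa>0$. The known coefficients therefore satisfy every linear relation among their columns. The relation $x^+-x^-=\epsilon v$ gives
$$\hat\theta^+-\hat\theta^-=\frac{\epsilon}{\sqrt{s-1}}\sum_{t\ge1}\hat\theta_t\ge\frac{\epsilon\sqrt{s-1}\,w}{2}\ge\frac{8w}{k}.$$
At least $k/4$ features have coefficient $\hat\theta^+$, so $\hat\theta^+\le8w/k$. Hence $\hat\theta^-\le0$, which contradicts the finite score. ∎

### A.3 Proof of Theorem 3.2

At a local minimizer, $z_i$ equals $\operatorname{sgn}(\hat\theta_i)$ times the slope of the penalty whenever $\hat\theta_i\ne0$. When $\hat\theta_i=0$, the magnitude $|z_i|$ is at most the slope at zero. Known slopes lie in $[\alpha\lambda,(1+\alpha)\lambda]$, and unknown slopes lie in $[(1+2\alpha)\lambda,(1+3\alpha)\lambda]$. Recall that $\alpha\to0$ and $\nu=\alpha^3\lambda$.

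**Group totals.** By (1) and (N),
$$0\le2\lambda\|\theta\|_1-\tfrac12\alpha\lambda\|\hat\theta\|_1,$$
so $\|\hat\theta\|_1\le8sw/\alpha$. Then (3) and (N) give, for every group $C$ and every $i\in C$,
$$|z_i-(w_C-\hat w_C)|\le10\nu/\alpha=10\alpha^2\lambda.\tag{4}$$
This has four consequences.

- No group contains coefficients of opposite signs, since their values of $z$ would differ by at least $2\alpha\lambda$.
- An unknown feature that shares a group with a known one has $|z_i|\le(1+\alpha+20\alpha^2)\lambda<(1+2\alpha)\lambda$. Its coefficient is therefore zero.
- An irrelevant group receives no weight. Indeed, $\hat\theta_i>0$ would give $\hat w_C>0$ and then $z_i\le10\alpha^2\lambda<\alpha\lambda$. Negative coefficients are excluded in the same way.
- A relevant group has $|w_C-\hat w_C|\le(1+4\alpha)\lambda=o(w)$. In particular, $w/2\le\sigma_C\hat w_C\le3w$.

This proves property (1).

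**Prediction error.** Let $s'\le s$ be the number of relevant groups, and choose one column $x_C$ from each. These columns have a Gram matrix of norm at most $1+\mu s$. Also $\|\theta-\hat\theta\|_1\le5s'w$. Replacing each relevant column by the representative of its group gives
$$\|h\|\le\Big\|\sum_C(w_C-\hat w_C)x_C\Big\|+5\epsilon s'w\le(1+o(1))\sqrt{s'}\,\lambda.$$
Here we used $\epsilon\sqrt{s'}\,w\le\mu sw=o(\lambda)$. Applying (3) to $\theta$ gives $\|X\theta\|^2\ge(1-4\mu s)s'w^2$. Since $\lambda=o(w)$, this proves property (2).

**Groups with a known feature.** Let $C$ be such a relevant group, and assume without loss of generality that $\sigma_C=1$. For $i,j\in C$,
$$|z_i-z_j|\le\epsilon\big(\|h\|+3\sqrt{\log d}\big)\le(\Lambda+o(1))\lambda/L.\tag{5}$$
Let $\hat\theta_i$ be the largest coefficient in $C$. It lies in $[w/(2k),3w]\subset(a,ae^L)$, so
$$z_i=\alpha\lambda+\frac\lambda L\log\frac{\hat\theta_i}{a}\ge\alpha\lambda+\frac\lambda L\log\frac{\log k}{2}.$$
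By (5), every known $j\in C$ has $z_j>\alpha\lambda$, which forces $\hat\theta_j>a$. Thus all known coefficients of $C$ lie in $(a,ae^L)$, where
$$z_i-z_j=(\lambda/L)\log(\hat\theta_i/\hat\theta_j).$$
Now (5) gives property (3), and Lemma A.2(a) gives $S_C\le\Psi(\Lambda)+o(1)$.

**Groups with no known feature.** A relevant group of this kind has at least one nonzero coefficient. Suppose it has two, $\hat\theta_i$ and $\hat\theta_j$. Both have magnitude at most $3w$. Moving weight from one to the other, the objective has second derivative at most
$$\epsilon^2-2e^{-3}\alpha\lambda/w.$$
This is negative, because $\alpha\lambda/w=\nu/(\alpha^2w)>\epsilon/\alpha^2$. That contradicts local minimality, so $S_C=0$, and property (4) follows. Only this last step used the concave term. ∎

### A.4 Proof of Theorem 4.1

**Parameters.** Choose constants $\ell,\eta>0$ such that $\Psi(\ell)\ge\delta$, $\ell+3\eta<(1-2\beta)\Lambda$, and $q=1/(1+e^{\ell/2})$ is rational. Put
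$$\zeta=\frac1{sw\log^2k},\qquad \epsilon_1=\sqrt{\epsilon^2-\zeta^2}=(1-o(1))\epsilon,\qquad c_\epsilon=\sqrt{1-\epsilon^2/4}.$$
For $t\ge0$, let $m_t$ be the least multiple of the denominator of $q$ that is at least $\zeta^{-2}e^{t(\ell+3\eta)}$. Let $N$ be the largest index with $m_N\le k/\log k$. Then
$$\frac{(1-2\beta-o(1))\log k}{\ell+3\eta}\le N=O(\log k),\qquad m_{t+1}/m_t>e^{\ell+2\eta}.$$
Put $s_0=\lfloor s/2\rfloor-2N=(\frac12-o(1))s$ and $\gamma=\epsilon_1\sqrt{2s_0}$. Then $\gamma\to0$, and the choice of $\ell$ and $\eta$ gives
$$N\gamma>1.\tag{6}$$

**The instance.** For each sign $\sigma$, create the following relevant groups of known features:

- $s_0$ *anchors*, each of level $0$ and size $m_0$;
- for each level $t=1,\dots,N$ and each *type* $\tau=\pm1$, one *rung* of size $m_t$.

These groups use at most $k^{3\beta+o(1)}+O(k/\log k)<k$ features. On each group $C$, set $\theta_i=\sigma_Cw/|C|$. Split $C$ into a part $C^+$ of size $q|C|$ and its complement $C^-$.

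Take orthonormal vectors $\xi$ and $u_C$, with one $u_C$ for each group. Put
$$v=(2s_0)^{-1/2}\sum_{\text{anchors }C}\sigma_Cu_C .$$
Every column of an anchor $C$ equals $u_C$. In a rung $C$ of sign $\sigma$ and type $\tau$, the columns in $C^\pm$ equal
$$c_\epsilon u_C\pm\tfrac\sigma2(\epsilon_1v+\tau\zeta\xi).$$
All columns are unit vectors, and the two parts of a rung have correlation exactly $\rho$. Correlations across groups are at most
$$\max\{\epsilon^2/4,\ \epsilon/(2\sqrt{2s_0})\}\le\epsilon/\sqrt s\le\mu.$$
So this is an instance with $S(\theta)=0$. By (3), $\|X\theta\|^2=(1+o(1))sw^2$.

We work on the event that (N) holds and $|\xi^\top e|\ge2/\log k$. It has probability $1-o(1)$.

Suppose, for a contradiction, that $\hat\theta$ is swap-stable and accurate, with score at most $\Psi(\ell)$. We may set its coefficients on the irrelevant group to zero. This preserves accuracy and the score. It also leaves $z_i$ unchanged for every relevant feature, so Lemma A.1 still applies to those features.

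Write $W_C=\sigma_C\hat w_C>0$ and $M=\|\hat\theta\|_1=\sum_CW_C$. Let $b_C^\pm$ be the common value of $\sigma_Cz_i$ on $C^\pm$. For an anchor, $b_C^+=b_C^-$.

**Step 1: rough bounds.** Accuracy gives $\|X\hat\theta\|\le2\|X\theta\|$. By (3), $\|X\hat\theta\|^2\ge(1/s-\mu)M^2$. Hence $M=O(sw)$. Using (3) and (N) again, we obtain, uniformly in $C$,
$$\sigma_Cx_i^\top h=w-W_C+o(w)\ \ \text{for }i\in C,\qquad b_C^\pm=w-W_C+o(w).\tag{7}$$
Each sign has an anchor with $W_C\ge w/10$. Otherwise, Bessel's inequality and (7) would give
$$\|h\|^2\ge(0.81-o(1))s_0w^2>\tfrac13\|X\theta\|^2 .$$

**Step 2: two features from each group.** Fix a constant $A\ge2$ with $8\Psi(\ell)/\log A\le e^{-\ell/2}-e^{-\ell/2-\eta}$. By Lemma A.2(b), each group has a feature $j(C)\in C^+$ with $f_{j(C)}\le e^{\ell/2}$.

Since $|C^-|\ge|C|/2$, Lemma A.2(b) and (c) show that $f_i\mathbf 1\{f_i\le A\}$ has mean at least $e^{-\ell/2-\eta}$ on $C^-$. So some $i(C)\in C^-$ satisfies
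$$e^{-\ell/2-\eta}\le f_{i(C)}\le A.$$
Put $\omega=4AM\zeta^2=O(\zeta/\log^2k)$. Then $|\hat\theta_{i(C)}|\le\omega/4$ for every $C$. For groups of opposite signs, Lemma A.1 applied to $i(C)$ and $i(C')$ gives
$$b_C^-+b_{C'}^-\ge-\omega\qquad(\sigma_C\ne\sigma_{C'}).\tag{8}$$

**Step 3: comparing levels.** We claim that if $C'$ and $C$ have the same sign, and $C'$ has the lower level, then
$$b_{C'}^-\ge b_C^+-\omega.\tag{9}$$
First suppose that $W_{C'}\ge e^{-\eta}W_C$. Then
$$|\hat\theta_{i(C')}|\ge e^{-\ell/2-2\eta}\frac{W_C}{|C'|}>e^{\ell/2}\frac{W_C}{|C|}\ge|\hat\theta_{j(C)}|,$$
and Lemma A.1 gives (9).

This case already shows that every rung has $W_C\ge w/20$. Otherwise, apply it with $C'$ an anchor of the same sign that has $W_{C'}\ge w/10$. Then (9) and (7) give $W_C\ge W_{C'}-o(w)$, a contradiction.

Now suppose that $W_{C'}<e^{-\eta}W_C$. By (7),
$$b_{C'}^--b_C^+\ge(1-e^{-\eta})w/20-o(w)>0.$$
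This proves (9) in both cases.

**Step 4: closing the loop.** Let $B$ be the mean of $b_C^-$ over all anchors, so that $v^\top\hat e=\sqrt{2s_0}\,B$. Pair each positive anchor with a negative one. Then (8) shows that
$$B':=B+\omega/2\ge0.$$
Let $\tau$ be the sign of $\xi^\top e$. We have $|\xi^\top h|\le\frac\zeta2\|\theta-\hat\theta\|_1=O(1/\log^2k)$, so $\tau\xi^\top\hat e\ge1/\log k$. Every rung of type $\tau$, of either sign, has the same gap
$$\Delta:=b_C^+-b_C^-=\epsilon_1v^\top\hat e+\zeta\tau\xi^\top\hat e\ \ge\ \gamma B+\zeta/\log k .$$

Start at any anchor $C_0$, and pass through the rungs $C_1,\dots,C_N$ that have its sign and type $\tau$. Applying (9) at each step gives
$$b_{C_0}^-\ge b_{C_N}^-+N(\Delta-\omega).$$
Average over all anchors, and apply (8) to the two rungs of level $N$ and type $\tau$. This yields $B'\ge N(\Delta-\omega)$. Therefore
$$B'\ \ge\ N\Big(\gamma B'+\frac{\zeta}{\log k}-\frac{\gamma\omega}{2}-\omega\Big)\ >\ N\gamma B'\ \ge\ B'.$$
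The strict inequality uses $\omega=o(\zeta/\log k)$. The last inequality uses (6) and $B'\ge0$. This contradiction proves the theorem. ∎

### A.5 Proof of Corollary 4.2

Theorem 3.2 gives the positive statement. For the negative statement, fix $J$ and $\delta<\Psi(\Lambda)$. Take the instance of Theorem 4.1 with $\beta=0$, and a noise vector in the event used in its proof.

Reordering the known columns, together with the entries of $\theta$, gives another instance with the same $y$, and (N) still holds. Among the finitely many orderings, choose one for which the infimum of the penalized objective is smallest.

Any minimizer for this ordering is swap-stable. Indeed, exchanging two coefficients has the same effect on the loss as exchanging the two columns. If the loss fell, exchanging the columns would give an ordering with a smaller objective value. By the proof of Theorem 4.1, no minimizer for this ordering is both accurate and of score at most $\delta$. ∎

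### A.6 Proof of Theorem 4.3

**The instance.** Choose $A>1$ such that $(f-1)\log f>40\delta$ for all $f\notin[1/A,A]$. Fix an integer $R>5A^2/\sqrt\rho$. Set
$$N=\Big\lfloor\frac{\log k}{3\log R}\Big\rfloor,\qquad 0<c<\min\Big\{\frac14,\ \frac{\log(1/\rho)}{6\log R}\Big\},\qquad w=k^c.$$
Then $w=o(\rho^{-N/2})$.

For each sign $\sigma$ and each level $t=0,\dots,N$, create a group $C$ of size $2\lceil\sqrt k\rceil R^t$, with $\theta_i=\sigma w/|C|$. These groups use $O(k^{5/6})$ features. In one half $C^+$, all columns equal $u_C$. In the other half $C^-$, the columns are $\sqrt\rho\,u_C+\sqrt{1-\rho}\,\xi_i$. All the vectors $u_C$ and $\xi_i$ are orthonormal. Correlations are at least $\rho$ within groups and zero across groups.

A standard normal variable is at most $-1$ with probability greater than $0.15$. By Hoeffding's inequality, with probability $1-o(1)$, every relevant group $C$ has at least $|C|/20$ features $i\in C^-$ with $\sigma_C\xi_i^\top e\le-1$. Assume this event and (N). Statement (2) of the theorem follows from inequality (2).

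**The bound.** Suppose that $\hat\theta$ is swap-stable, with score at most $\delta$ and $\|h\|\le w/4$. Put $W_C=\sigma_C\hat w_C$ and $b_C=\sigma_Cu_C^\top\hat e$. We have
$$\sigma_Cu_C^\top X\theta\in[w/2,w],\qquad \sigma_Cu_C^\top X\hat\theta\in[\sqrt\rho\,W_C,W_C].$$
Hence $w/4\le W_C\le5w/(4\sqrt\rho)$.

Fewer than $|C|/20$ features of $C$ have $f_i\notin[1/A,A]$. We can therefore choose $j(C)\in C^+$ and $i(C)\in C^-$, both with $f\in[1/A,A]$, such that $\sigma_C\xi_{i(C)}^\top e\le-1$. Their true and fitted coefficients are $O(w/\sqrt k)=o(1)$. Since $\xi_i^\top h=\sqrt{1-\rho}\,(\theta_i-\hat\theta_i)$, we get
$$\sigma_Cz_{j(C)}=b_C,\qquad \sigma_Cz_{i(C)}\le\sqrt\rho\,b_C-\sqrt{1-\rho}+o(1).$$

Let $C'$ and $C$ have the same sign and levels $t-1$ and $t$. The choice of $R$ gives
$$|\hat\theta_{i(C')}|\ge\frac{w}{4A|C'|}>\frac{5Aw}{4\sqrt\rho\,|C|}\ge|\hat\theta_{j(C)}| .$$
Index $b$ by level within one sign. Lemma A.1 then yields, uniformly in $t$,
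$$\sqrt\rho\,b_{t-1}\ge b_t+\sqrt{1-\rho}-o(1).\tag{10}$$

Now apply Lemma A.1 to the features $j(C)$ of the two groups of level $N$. It shows that their values of $b_N$ sum to at least $-o(1)$. So $b_N\ge-o(1)$ for one of the two signs. For that sign, iterating (10) gives
$$b_0\ge\tfrac12\sqrt{1-\rho}\,\rho^{-N/2}>w .$$
But $b_0\le\|h\|+3\sqrt{\log k}<w$, a contradiction. ∎
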